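\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Self-correcting operator learning:\\ From average residuals to accuracy at every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
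\maketitle

\begin{abstract}
A variationally correct residual loss measures the error of a neural operator at the parameters where it is evaluated, but gives no control elsewhere. We show that, for holomorphic solution maps with infinitely many uniform or Gaussian parameters, accuracy on most inputs can be converted into accuracy on \emph{every} input, without retraining and without solving the PDE. Suppose an arbitrary measurable surrogate has residual at most $\e$ outside a small constant fraction of the inputs. Given any target parameter, we call the surrogate at $O(\log(1/\e))$ points of a random analytic curve and minimize the residual over the span of the answers. The error is $O(\e^\theta)$ for every $\theta$ below an explicit threshold. The threshold and the number of calls are both optimal. In the Gaussian case, the target may be rougher than almost every training sample. It follows that a number of residual tests independent of $\e$ certifies uniform accuracy of the corrected surrogate, and that $O(P)$ training samples suffice for any hypothesis class of capacity $P$. For uniform parameters, a second corrector achieves root mean square error $O(\e^{1-\eta})$ from $O(P\e^{-\eta})$ samples, for every $\eta>0$. The results apply to the least-squares formulations of diffusion and linear elasticity that underlie reduced basis neural operators.
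\end{abstract}

\section{Introduction}

A surrogate for a parametric partial differential equation (PDE) is trained on random parameters, but it is often used on parameters that are far from random. Design optimization moves towards extreme configurations, Bayesian inversion concentrates on sets of small prior probability, and reliability analysis concerns rare events. These tasks require accuracy at each parameter they encounter.

\emph{Variationally correct} losses \cite{BDO} provide one part of such a guarantee: their value at a parameter is equivalent to the squared error there. Qiu, Dahmen and Chen \cite{QDC} construct first-order system least-squares (FOSLS) losses of this kind for diffusion and elasticity, and use them to train a reduced basis neural operator (RBNO). Nonlinear problems are treated in \cite{QDC2,CDG}. The loss detects a bad prediction but does not repair it. For unseen parameters, \cite[Theorem 3]{QDC} bounds the mean squared error by approximation and optimization errors plus a statistical term. Up to logarithms, this term is $\sqrt{P/N}$ for $N$ samples and pseudo-dimension $P$. Root mean square accuracy $\e$ then calls for about $P\e^{-4}$ samples, and the worst case remains uncontrolled.

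There are real obstacles to doing better. Bounds based only on capacity and boundedness cannot improve on the order $P/N$ \cite{EHKV}, and learning network classes to uniform accuracy can require exponentially many samples \cite{BGV}. Stronger results exploit holomorphy of the solution map, but restrict the surrogate. Random training sets of size polynomial in $1/\e$ control the uniform error of a \emph{linear} reduced space \cite{CDDN}. Optimal learning rates are known for specially designed networks, and for some minimizers of standard training problems \cite{ADM}. Remez inequalities such as those in \cite{NSV} do not apply to the error of a general trained network, because that error is not analytic. Correctors such as \cite{Cao,HP} accept general surrogates, but invert a linearized PDE operator.

In this work we impose no structure on the surrogate and change the way it is evaluated. The point of view comes from program checking \cite{BK} and self-correction \cite{BLR}. A program that computes a polynomial over a finite field on most inputs can be used to compute it everywhere, by interpolation along a random line through the desired input \cite{BF,Lip,GLRSW}. Real analogues exist for polynomials in finitely many variables \cite{AA,ABFKY}. For our purpose lines are inadequate. Moving $n$ random coordinates a fraction $t$ of the way to a target changes their law drastically once $t\gg n^{-1/2}$, and extrapolation from so short an interval degenerates as $n\to\infty$. We replace the line by a random closed curve whose $j$th coordinate has trigonometric degree of order $\log j$. Each real point of the curve resembles a training sample, while the curve passes through the target at a \emph{complex} time.

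\textbf{Contributions.} We prove the following.
\begin{enumerate}
\item \textit{Accuracy at every parameter.} If the residual is at most $\e$ outside a small constant fraction of inputs, then $O(\log(1/\e))$ calls give error $O(\e^\theta)$ at any target, for every $\theta$ below the threshold $\theta_*$ in \eqref{eq:theta}. Accuracy on \emph{any} fixed positive fraction of inputs still gives a positive exponent (Theorem~\ref{thm:uniform}).
\item \textit{Almost lossless correction in mean square.} For uniform parameters, an exceptional set of measure $\e^\eta$ can be repaired to give root mean square error $O(\e^{1-\eta})$ (Theorem~\ref{thm:mean}).
\item \textit{Certification and training without a Monte Carlo error term.} The resulting sample sizes are independent, or almost independent, of the accuracy. They apply to every training outcome. Parametric derivatives are recovered as well (Corollaries~\ref{cor:test}--\ref{cor:der}).
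\item \textit{Optimality.} Explicit diffusion problems show that neither $\theta_*$ nor the logarithmic number of calls in Theorem~\ref{thm:uniform}(ii) can be improved (Theorem~\ref{thm:lower}).
\end{enumerate}
To our knowledge, these are the first worst-case to average-case reductions for approximate solution operators with infinitely many parameters.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:curves} constructs the curves. Section~\ref{sec:main} contains the main results, Section~\ref{sec:lower} proves their optimality, and Section~\ref{sec:end} discusses limitations.

\section{Conceptual background}\label{sec:setting}

Let $\HH$ be a real Hilbert space and let $s(y)\in\HH$ be the solution for the parameter sequence $y=(y_j)_{j\ge1}$. The training measure is $\mu=\mu_0^{\otimes\N}$, in one of two cases:
\begin{itemize}
\item[(U)] $\mu_0$ is uniform on $[-1,1]$, and we put $R=1$, $r=0$;
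\item[(G)] $\mu_0$ is standard normal, and $R\ge1$, $r>0$ are fixed numbers.
\end{itemize}
The set of targets is
\[
Y=\prod_{j\ge1}I_j,\qquad I_j=[-R_j,R_j],\qquad R_j=Rj^r .
\]
In case (G), targets may grow like $j^r$, whereas almost every sample is $O(\sqrt{\log j})$.

\begin{assumption}[Holomorphy]\label{ass:hol}
There are $a>r$, $\varrho\in(0,1]$ and $M<\infty$ such that $s$ extends to
\[
\cO=\{z\in\C^\N:\ \dist(z_j,I_j)\le\varrho j^a\text{ for all }j\},
\]
with values of norm at most $M$ in the complexification of $\HH$. Whenever $t\mapsto z(t)\in\cO$ has holomorphic components on an open subset of $\C$, the map $t\mapsto s(z(t))$ is holomorphic there.
\end{assumption}

\begin{assumption}[Variational correctness]\label{ass:vc}
The loss $\cL(v;y)=\|B_yv-S_y\|^2$, with $B_y$ linear from $\HH$ to a Hilbert space, is jointly measurable. There are $0<c_0\le C_0$ with
\[
c_0\|v-s(y)\|_\HH\le\cL(v;y)^{1/2}\le C_0\|v-s(y)\|_\HH,\qquad v\in\HH,\ y\in Y .
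\]
\end{assumption}

The threshold exponent is
\begin{equation}\label{eq:theta}
\theta_*=\frac{a-r}{a+1/2}.
\end{equation}

The model problems are stationary diffusion and linear elasticity with fixed Poisson ratio, as formulated in \cite{QDC}. The domain $\Omega\subset\R^d$ is bounded and Lipschitz, the mixed boundary data and the source are fixed, and the Dirichlet boundary has positive measure. Here $s$ is the lifted flux--potential or stress--displacement pair in $\HH\subset H(\mathrm{div})\times H^1$. The following standard fact is verified in Appendix~\ref{app:model}. Weighted conditions of the form \eqref{eq:weights} come from \cite{BCM1}.

\begin{proposition}\label{prop:model}
Let $g(y)=\psi_0+\sum_{j\ge1}y_j\psi_j$ with $\psi_j\in L_\infty(\Omega)$, and suppose that for some $a>r$,
\begin{equation}\label{eq:weights}
\Big\|\sum_{j\ge1}j^a|\psi_j|\Big\|_{L_\infty(\Omega)}<\infty .
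\end{equation}
Let the diffusivity or Young's modulus be $p=c+\exp g$ with $c\ge0$, or let it be $p=g$ with $g$ uniformly positive on $\Omega\times Y$. Then Assumptions~\ref{ass:hol} and~\ref{ass:vc} hold for the FOSLS losses of \cite{QDC}.
\end{proposition}

\begin{remark}\label{rem:examples}
With finitely many parameters, as in the heat conduction example of \cite{QDC}, every $a$ is admissible and $\theta_*$ is arbitrarily close to $1$. For an infinite-dimensional example, take sufficiently smooth compactly supported wavelets that meet $\Omega$, ordered by level and scaled to height $2^{-\alpha\ell}$ at level $\ell$. Then \eqref{eq:weights} holds for all $a<\alpha/d$. Let $0<\alpha'<\alpha$. In case (G), with $r=(\alpha-\alpha')/d$ and $R$ large, the fields $g(y)-\psi_0$, $y\in Y$, cover any given ball of $C^{\alpha'}(\R^d)$ restricted to $\Omega$. Training on Gaussian fields of smoothness $\alpha$ therefore yields guarantees for \emph{all} fields in this rougher H\"older ball, with any exponent below $2\alpha'/(2\alpha+d)$. Mat\'ern fields have similar localized expansions \cite{BCM2}.
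\end{remark}

A \emph{surrogate} is any measurable map $G:Y\to\HH$. For $0<\e\le1/2$, its \emph{bad set} is
\[
\cB_\e=\{y\in Y:\ \cL(G(y);y)>\e^2\}.
\]
Nothing is assumed about the values of $G$ on this set. Given a target $y$, a \emph{corrector} draws random points $y^1,\dots,y^K\in Y$ and returns
\begin{equation}\label{eq:corrector}
\hat s(y)=\operatorname*{argmin}_{v\in V}\cL(v;y),\qquad V=\operatorname{span}\{G(y^1),\dots,G(y^K)\}.
\end{equation}
This takes $K$ calls to $G$, $K$ applications of $B_y$ and a least-squares problem with $K$ unknowns. Assumption~\ref{ass:vc} gives
\begin{equation}\label{eq:cea}
\|\hat s(y)-s(y)\|_\HH\le\frac{C_0}{c_0}\dist(s(y),V)\le\frac{C_0}{c_0}M .
\end{equation}
The task is thus to choose the points. Below, $C$ may depend on the constants in the two assumptions, on $r$ and $R$, and on the exponents in the statement at hand. It never depends on $G$, $y$ or $\e$.

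\section{Random curves through a prescribed parameter}\label{sec:curves}

Put $T=\varrho/(2R)\le1/2$. We call $\gamma:\C\to\C^\N$ an \emph{admissible curve} if its components are real trigonometric polynomials, $\gamma(\R)\subset Y$, and $\gamma(t)\in\cO$ for $|\im t|<T$. For such a curve, $s\circ\gamma$ is $2\pi$-periodic, holomorphic and bounded by $M$ on this strip.

\subsection{Construction of the curves}

We need a way to perturb a random cosine without moving the endpoints of its range.

\begin{lemma}\label{lem:cos}
Let $f\in C^1(\R)$ be $2\pi$-periodic with $|f|,|f'|\le\eta\le1/8$, and let $x$ be uniform on $[0,2\pi]$. Then $X=\cos x+f(x)\sin^2x$ takes values in $[-1,1]$. Its law has a density with respect to the law of $\cos x$, and this density lies in $[1-8\eta,1+8\eta]$.
\end{lemma}

\begin{proof}
We have
\[
X'=-\sin x\,(1-2f\cos x-f'\sin x),\qquad 1-X^2=\sin^2x\,(1-2f\cos x-f^2\sin^2x).
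\]
Both expressions in parentheses lie in $[1-3\eta,1+3\eta]$. Hence $X$ maps each of $[0,\pi]$ and $[\pi,2\pi]$ monotonically onto $[-1,1]$. By change of variables, the relative density at a point is the mean of $\sqrt{1-X^2}/|X'|$ over its two preimages. This quotient lies between $\sqrt{1-3\eta}/(1+3\eta)\ge1-8\eta$ and $\sqrt{1+3\eta}/(1-3\eta)\le1+8\eta$.
\end{proof}

\begin{proposition}\label{prop:curve}
Let $0<\theta<\theta_*$ and $\tau=(1-\theta)T$. There is $D<\infty$ such that for every $y\in Y$ there is a random admissible curve with $\gamma(i\tau)=y$ and the following property. For each real $t$, the law of $\gamma(t)$ has a density with respect to $\mu$ whose $L_2(\mu)$-norm is at most $D$.
\end{proposition}

\begin{proof}
Since $1-\theta>(r+1/2)/(a+1/2)$, we can choose $b>1/2$ with
\begin{equation}\label{eq:b}
a':=\frac{r+b}{1-\theta}-b<a .
\end{equation}
Note that $a'>r$. The components of $\gamma$ will be independent. We treat $j\le J$ and $j>J$ separately, where $J$ is any sufficiently large integer, chosen independently of $y$.

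\emph{Step 1: the first $J$ coordinates.} Let $\xi_j$ be uniform on $I_j$ and set
\begin{equation}\label{eq:head}
\gamma_j(t)=\xi_j+m_\tau(t)(y_j-\xi_j),\qquad m_\tau(t)=\frac{1+\cos t}{1+\cosh\tau}.
\end{equation}
Then $\gamma_j(i\tau)=y_j$. For real $t$, the variable $\gamma_j(t)$ is uniform on a subinterval of $I_j$ of relative length $1-m_\tau(t)\ge1-m_\tau(0)>0$. Its density with respect to $\mu_0$ is therefore bounded, uniformly in $y$ and $t$. For $|\im t|<T$ we have $|m_\tau(t)-m_\tau(\re t)|\le T$, so
\[
\dist(\gamma_j(t),I_j)\le2R_jT\le\varrho j^a .
\]

\emph{Step 2: the remaining coordinates.} In both cases, $\mu_0$ is the law of $A\cos\phi$, where $\phi$ is a uniform angle and $A\ge0$ is independent of $\phi$. In case (U), take the distance of a uniform point on the sphere $S^2$ from the vertical axis; each coordinate of such a point is uniform on $[-1,1]$. In case (G), take the length of a standard normal vector in $\R^2$. The distribution functions of $A$ are $1-\sqrt{1-x^2}$ and $1-e^{-x^2/2}$, respectively, so
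\begin{equation}\label{eq:small}
\PR(A\le x)\le x^2,\qquad \sum_j\PR(A>R_j)<\infty .
\end{equation}
For $j\ge2$ and given $A_j\in(0,R_j]$ and $\phi_j\in\R$, define
\[
k_j=\Big\lceil\frac{(r+b)\log j}{\tau}\Big\rceil,\qquad
\zeta_j=\frac{y_j-A_j\cos(\phi_j+i\tau)}{\sin^2(\phi_j+i\tau)},\qquad
q_j(t)=\re\zeta_j\,\frac{\cos k_jt}{\cosh k_j\tau}+\im\zeta_j\,\frac{\sin k_jt}{\sinh k_j\tau},
\]
and
\begin{equation}\label{eq:tail}
\gamma_j(t)=A_j\cos(\phi_j+t)+q_j(t)\sin^2(\phi_j+t).
\end{equation}
This is a real trigonometric polynomial. Since $q_j(i\tau)=\zeta_j$, we have $\gamma_j(i\tau)=y_j$.

The target time is complex, so the denominator of $\zeta_j$ stays away from zero: $|\sin(\phi_j+i\tau)|\ge\sinh\tau$. Thus $|\zeta_j|+|\partial_{\phi_j}\zeta_j|\le Cj^r$. Moreover, $\sinh k_j\tau$ and $e^{k_j\tau}$ are comparable to $j^{r+b}$. Consequently there is a constant $C_1$, independent of $j$ and $J$, with
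\begin{equation}\label{eq:amp}
|q_j(t)|,\ |\partial_{\phi_j}q_j(t)|\le d_j:=C_1j^{-b}\qquad(t\in\R).
\end{equation}
On the strip $|\im t|<T$,
\[
|\gamma_j(t)|\le Cj^r\big(1+e^{k_j(T-\tau)}\big)\le Cj^{r+(r+b)(T/\tau-1)}=Cj^{a'} .
\]
By \eqref{eq:b}, this is at most $\varrho j^a$ for all $j>J$ once $J$ is large.

Now let $\phi_j$ be uniform. Independently, let $A_j$ have the law of $A$ conditioned on the event $F_j=\{8d_j\le A\le R_j\}$. By \eqref{eq:small}, $\sum_j(1-\PR(F_j))<\infty$, and we may assume that $\PR(F_j)\ge1/2$ and $8d_j<1$ for $j>J$.

\emph{Step 3: the law at real times.} Fix $t\in\R$ and $j>J$, and condition on $A_j$. By \eqref{eq:amp}, Lemma~\ref{lem:cos} applies to $\gamma_j(t)/A_j$ with $x=\phi_j+t$ and $\eta=d_j/A_j$. It gives $|\gamma_j(t)|\le A_j\le R_j$, so the curve is admissible. It also shows that the conditional law of $\gamma_j(t)$ has a density $1+h$ with respect to the law of $A_j\cos\phi$, where $|h|\le8d_j/A_j$. The function $h$ has mean zero, so this density has second moment at most $1+64d_j^2/A_j^2$.

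The pair $(A_j,\gamma_j(t))$ therefore has density $\mathbf 1_{F_j}(1+h)/\PR(F_j)$ with respect to the law of $(A,A\cos\phi)$. The density $\rho_j$ of $\gamma_j(t)$ with respect to $\mu_0$ is a conditional expectation of this joint density. Jensen's inequality gives
\begin{equation}\label{eq:chi}
\int\rho_j^2\,d\mu_0\le\frac{1+64d_j^2\,\EE[A^{-2}\mathbf 1_{F_j}]}{\PR(F_j)^2}=:1+\chi_j .
\end{equation}
By \eqref{eq:small},
\[
\EE[A^{-2}\mathbf 1_{F_j}]\le1+\int_1^{(8d_j)^{-2}}\frac{du}{u}\le C\log j .
\]
Since $2b>1$, it follows that $\sum_j\chi_j<\infty$. The numbers $\chi_j$ do not depend on $y$, $t$ or $J$. The partial products of the coordinate densities thus form a martingale that is bounded in $L_2(\mu)$, uniformly in $y$ and $t$. Its limit is the density of $\gamma(t)$.
\end{proof}

\subsection{Continuation along a curve}

For $0<\e\le1/2$ define the nodes
\begin{equation}\label{eq:nodes}
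n=\lceil T^{-1}\log(1/\e)\rceil,\qquad K=2n+1,\qquad t_l=(2l-1)\pi/K,\quad l=1,\dots,K .
\end{equation}
Part (a) of the next lemma is a standard extrapolation estimate; compare \cite{DT}. Part (b) uses the error locator polynomial of Welch and Berlekamp \cite{WB}.

\begin{lemma}\label{lem:cont}
Let Assumption~\ref{ass:hol} hold and let $0<\tau<T$. Let $\gamma$ be admissible with $\gamma(t_*)=y\in Y$, where $|\im t_*|\le\tau$.
\begin{itemize}
\item[(a)] There are real weights $w_l$, independent of $\gamma$ and $s$, such that
\[
\sum_l|w_l|\le C\e^{-\tau/T},\qquad\Big\|s(y)-\sum_lw_l\,s(\gamma(t_l))\Big\|_\HH\le C\e^{1-\tau/T}.
\]
\item[(b)] Let Assumption~\ref{ass:vc} hold as well. Let $V$ be the span of the vectors $G(\gamma(t_l))$, and let $E\subset\{1,\dots,K\}$ contain every $l$ with $\gamma(t_l)\in\cB_\e$. Then
\[
\dist(s(y),V)\le C\e^{1-\tau/T}\prod_{l\in E}\frac{3}{|e^{it_*}-e^{it_l}|}.
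\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tilde w_l=K^{-1}\sum_{|k|\le n}e^{ik(t_*-t_l)}$. Then $\sum_l|\tilde w_l|\le Ce^{n\tau}\le C\e^{-\tau/T}$. The sum $\sum_l\tilde w_le^{ikt_l}$ equals $e^{ikt_*}$ if $|k|\le n$. For other $k$ it equals $\pm e^{ik't_*}$ for some $|k'|\le n$.

Let $h$ be a scalar or Hilbert space valued function that is $2\pi$-periodic, holomorphic and bounded by $M_h$ on $|\im t|<T$. Its Fourier coefficients are bounded by $M_he^{-|k|T}$, so
\begin{equation}\label{eq:interp}
\Big\|h(t_*)-\sum_l\tilde w_lh(t_l)\Big\|\le2M_h\sum_{|k|>n}e^{-|k|(T-\tau)}\le CM_h\e^{1-\tau/T}.
\end{equation}
Taking $h=s\circ\gamma$ and $w_l=\re\tilde w_l$ proves (a).

For (b), let $v\in\HH$ be a unit vector orthogonal to $V$, and put
\[
h(t)=\langle s(\gamma(t)),v\rangle\prod_{l\in E}\frac{e^{it}-e^{it_l}}{3}.
\]
Since $1+e^T\le3$, we have $|h|\le M$ on the strip. If $l\in E$, then $h(t_l)=0$. If $l\notin E$, then
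\[
|h(t_l)|\le|\langle s(\gamma(t_l))-G(\gamma(t_l)),v\rangle|\le\e/c_0 .
\]
Hence \eqref{eq:interp} gives $|h(t_*)|\le C\e^{1-\tau/T}$. Divide by the product and take the supremum over $v$.
\end{proof}

The set $E$ appears only in the analysis. The corrector \eqref{eq:corrector} does not need to know which answers are wrong.

\section{Self-correction of neural operators}\label{sec:main}

\subsection{Accuracy at every parameter}

\begin{theorem}\label{thm:uniform}
Let Assumptions~\ref{ass:hol} and~\ref{ass:vc} hold in case \emph{(U)} or \emph{(G)}, and let $0<\theta<\theta_*$. There are $\beta\in(0,1)$ and $C<\infty$ with the following property. For every $\e\in(0,1/2]$ and every $y\in Y$, there are $K\le C\log(1/\e)$ random points $y^l\in Y$ and real weights $w_l$ such that, for every surrogate $G$:
\begin{itemize}
\item[(i)] If $\int_Y\|G-s\|_\HH^2\,d\mu\le\e^2$, then
\[
\EE\Big\|s(y)-\sum_{l=1}^Kw_lG(y^l)\Big\|_\HH\le C\e^\theta .
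\]
This part does not require Assumption~\ref{ass:vc}.
\item[(ii)] If $\mu(\cB_\e)\le\beta$, then with probability at least $1/2$ the corrector \eqref{eq:corrector} satisfies
\[
\|\hat s(y)-s(y)\|_\HH\le C\e^\theta .
\]
\end{itemize}
Moreover:
\begin{itemize}
\item[(iii)] For every $\omega\in(0,1)$ there are $\theta_\omega>0$, $C_\omega<\infty$ and a corrector making at most $C_\omega\log(1/\e)$ calls with the following property. If $\mu(Y\setminus\cB_\e)\ge\omega$, then at every $y\in Y$ its error is at most $C_\omega\e^{\theta_\omega}$ with probability at least $1/2$.
\end{itemize}
\end{theorem}

The probabilities refer only to the corrector's own random choices, and the target is arbitrary. In (ii), $k$ independent runs reduce the failure probability to $2^{-k}$. One can also repeat until $\cL(\hat s(y);y)^{1/2}\le C_0C\e^\theta$. The expected number of runs is then at most two, and the accepted answer \emph{always} has error at most $(C_0/c_0)C\e^\theta$. When this holds for all $y\in Y$, we say that the corrected surrogate has \emph{uniform error} $O(\e^\theta)$.

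The formula in (i) makes no reference to the PDE. For an RBNO it is a weighted sum of predicted reduced coefficient vectors.

\begin{proof}
Choose $\theta<\theta_1<\theta_*$ and put $\tau=(1-\theta_1)T$. Take the curve of Proposition~\ref{prop:curve} for $\theta_1$, and let $y^l=\gamma(t_l)$ with the nodes \eqref{eq:nodes}. We apply Lemma~\ref{lem:cont} with $t_*=i\tau$.

In (i), the Cauchy--Schwarz inequality gives $\EE\|G(y^l)-s(y^l)\|_\HH\le D\e$. By Lemma~\ref{lem:cont}(a), the expected error is at most $C\e^{\theta_1}+D\e\sum_l|w_l|\le C\e^{\theta_1}$.

In (ii), let $E=\{l:y^l\in\cB_\e\}$. The Cauchy--Schwarz inequality gives $\PR(l\in E)\le D\sqrt\beta$. By Markov's inequality, $\#E\le2KD\sqrt\beta$ with probability at least $1/2$. On this event, Lemma~\ref{lem:cont}(b) yields
\[
\dist(s(y),V)\le C\e^{\theta_1}\Big(\frac3{1-e^{-\tau}}\Big)^{2KD\sqrt\beta}.
\]
Since $K\le C\log(1/\e)$, the last factor is at most $\e^{\theta-\theta_1}$ if $\beta$ is a sufficiently small constant. Now \eqref{eq:cea} proves (ii). Part (iii) is proved in Appendix~\ref{app:fraction}.
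\end{proof}

\subsection{Accuracy in mean square}

If the error is measured in the Bochner norm used in \cite{QDC}, the loss in the exponent can be made arbitrarily small.

\begin{theorem}\label{thm:mean}
Let Assumptions~\ref{ass:hol} and~\ref{ass:vc} hold in case \emph{(U)}, and let $0<\eta<1$. For every $\e\in(0,1/2]$ there is a corrector making at most $C\log^2(1/\e)$ calls such that, for every surrogate with $\mu(\cB_\e)\le\e^\eta$,
\[
\EE\int_Y\|\hat s(y)-s(y)\|_\HH^2\,d\mu(y)\le C\e^{2-2\eta}.
\]
\end{theorem}

The proof uses a different curve. It preserves $\mu$ exactly in all but finitely many coordinates, and its points retain only a small fraction of the information in the target.

\begin{proof}
By \eqref{eq:cea} we may assume that $\e$ is below a fixed threshold. We use the nodes \eqref{eq:nodes}. Since $K\le C\log(1/\e)$, there is $\lambda\in(0,1/3)$, independent of $\e$, with
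\begin{equation}\label{eq:lambda}
(3/\lambda)^{3\lambda K}\le\e^{-\eta/2}.
\end{equation}
Put $\kappa=\lambda\eta/4$. Call $t\in\R$ \emph{far} if $\dist(t,2\pi\mathbb Z)\ge\lambda$.

\emph{Step 1: random rotations.} Let $U(t)$ be the rotation of $\R^3$ by the angle $kt$ about a uniformly random axis. Here $k$ is independent of the axis and uniform on $\{1,\dots,k_0\}$, with $k_0=\lceil2\pi/\lambda\rceil$. For far $t$,
\[
\EE\cos kt\le\frac1{k_0|\sin(t/2)|}\le\frac12,\qquad\text{and hence}\qquad\PR(\cos kt\le3/4)\ge\frac17 .
\]
Fix $x\in S^2$ and a value of $k$ with $\cos kt\le3/4$. Then $x\cdot U(t)x=\cos kt+(1-\cos kt)u^2$, where $u$, the component of the axis along $x$, is uniform on $[-1,1]$. This variable has Lebesgue density at least $1/4$ on $[3/4,1]$. Also, the law of $U(t)x$ is invariant under rotations about $x$.

The Markov kernel $x\mapsto\operatorname{law}(U(t)x)$ therefore dominates $1/14$ times the normalized surface measure restricted to the cap $\{x':x\cdot x'\ge3/4\}$. The cap has angular radius greater than $\pi/5$. So the fifth power of the kernel dominates an absolute positive multiple of the surface measure. The kernel also preserves the surface measure. Hence there is $n_0=n_0(\kappa)$ such that, for all far $t$, its $n_0$th power dominates $1-\kappa$ times the normalized surface measure.

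\emph{Step 2: the curve.} Choose $J$ with $e^{n_0k_0T}\le\varrho J^a$. For $j\le J$, use \eqref{eq:head} with $m_0$ in place of $m_\tau$. For $j>J$, draw $X_j$ uniformly from the circle of points in $S^2$ with first coordinate $y_j$. Let $\gamma_j(t)$ be the first coordinate of
\[
U_{j,n_0}(t)\cdots U_{j,1}(t)X_j ,
\]
where the $U_{j,i}$ are independent copies of $U$. This is a real trigonometric polynomial of degree at most $n_0k_0$, bounded by $1$ on $\R$. By the maximum principle it is bounded by $e^{n_0k_0T}$ on the strip. Thus $\gamma$ is admissible and $\gamma(0)=y$.

Let $t$ be far. Given $y$, the first $J$ coordinates of $\gamma(t)$ have density at most $\sin^{-2J}(\lambda/2)$ with respect to $\mu_0^{\otimes J}$. If $y_j\sim\mu_0$, then $X_j$ is uniform on $S^2$. By Step 1, the kernel $y_j\mapsto\operatorname{law}(\gamma_j(t))$ for $j>J$ therefore has the form
\begin{equation}\label{eq:doeblin}
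(1-\kappa)\mu_0+\kappa Q_t(y_j,\cdot),
\end{equation}
where $Q_t$ is a Markov kernel that preserves $\mu_0$.

\emph{Step 3: contraction of relative entropy.} Let $y$ have law $\nu$, let $t$ be far, and let $\nu_t$ be the resulting law of $\gamma(t)$. We claim that
\begin{equation}\label{eq:KL}
\KL(\nu_t\|\mu)\le\kappa\KL(\nu\|\mu)+C .
\end{equation}
Conditional on the coordinates $j>J$, the first $J$ coordinates still have bounded density. By the chain rule they contribute at most a constant.

Consider the coordinates $J<j\le J'$ for a finite $J'$. Let $S$ be a random subset that contains each of them independently with probability $\kappa$. By \eqref{eq:doeblin}, we may generate these coordinates by applying $Q_t$ on $S$ and sampling afresh from $\mu_0$ off $S$. Convexity and the data processing inequality bound their relative entropy by $\EE_S\KL(\nu_S\|\mu_S)$, where the subscript denotes a marginal.

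We now use the argument of Shearer's lemma \cite{CGFS}. Let $H_j$ be the mean relative entropy, with respect to $\mu_0$, of the law of $y_j$ given $y_1,\dots,y_{j-1}$. Conditioning on fewer variables does not increase this quantity. Hence $\KL(\nu_S\|\mu_S)\le\sum_{j\in S}H_j$. The mean of the right side is at most $\kappa\sum_jH_j=\kappa\KL(\nu\|\mu)$. Letting $J'\to\infty$ proves \eqref{eq:KL}.

\emph{Step 4: few targets see many bad points.} Define
\[
f(y)=\frac1K\sum_{t_l\text{ far}}\PR\big(\gamma(t_l)\in\cB_\e\mid y\big),\qquad Z=\{y:f(y)>\lambda\}.
\]
Suppose $\mu(Z)>\e^2$ and let $\nu=\mu(\,\cdot\mid Z)$, so that $\KL(\nu\|\mu)\le2\log(1/\e)$. Data processing for the indicator of $\cB_\e$ gives
\[
\nu_t(\cB_\e)\,\eta\log(1/\e)\le\KL(\nu_t\|\mu)+\log2 .
\]
Together with \eqref{eq:KL}, this implies
\[
\lambda<\int f\,d\nu\le\frac{2\kappa}{\eta}+\frac{C}{\log(1/\e)}=\frac\lambda2+\frac C{\log(1/\e)},
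\]
which is false for small $\e$. Therefore $\mu(Z)\le\e^2$.

\emph{Step 5: conclusion.} Let $y\notin Z$. Let $E$ consist of the indices $l$ for which $t_l$ is not far or $\gamma(t_l)\in\cB_\e$. For small $\e$, at most $\lambda K$ nodes are not far. By Markov's inequality, $q:=\#E\le3\lambda K$ with probability at least $1/2$. The $i$th smallest of the numbers $|1-e^{it_l}|$ is at least $i/K$. On this event, \eqref{eq:lambda} thus gives
\[
\prod_{l\in E}\frac3{|1-e^{it_l}|}\le\frac{(3K)^q}{q!}\le\Big(\frac{9K}q\Big)^q\le\Big(\frac3\lambda\Big)^{3\lambda K}\le\e^{-\eta/2}.
\]
Lemma~\ref{lem:cont}(b), with $t_*=0$ and $\tau=\eta T/2$, shows that $\dist(s(y),V)\le C\e^{1-\eta}$.

Finally, let the corrector use the nodes of $\lceil2\log_2(1/\e)\rceil$ independent curves. For $y\notin Z$, the last bound then fails with probability at most $\e^2$. On this event, and on $Z$, use the second bound in \eqref{eq:cea}.
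\end{proof}

\subsection{Testing, training and derivatives}

In this subsection both assumptions hold, $0<\theta<\theta_*$, and $\beta$ is the constant of Theorem~\ref{thm:uniform}. Write $\ell_G(y)=\cL(G(y);y)$ on $Y$ and $\ell_G=0$ off $Y$. Let $y^{(1)},\dots,y^{(N)}$ be independent samples from $\mu$, let $0<\delta<1$, and let $\e\in(0,1/2]$.

\begin{corollary}[Certification]\label{cor:test}
Let $G$ be independent of the samples and let $N\ge\beta^{-1}\log(1/\delta)$. With probability at least $1-\delta$, the corrected surrogate has uniform error $O(\e^\theta)$ for every $\e$ with $\e^2\ge\max_i\ell_G(y^{(i)})$.
\end{corollary}

\begin{proof}
Let $x_\beta=\inf\{x:\mu(\ell_G>x)\le\beta\}$. Then $\mu(\ell_G>x_\beta)\le\beta\le\mu(\ell_G\ge x_\beta)$. The largest sampled loss is below $x_\beta$ with probability at most $(1-\beta)^N\le\delta$. Otherwise $\mu(\cB_\e)\le\beta$, and Theorem~\ref{thm:uniform}(ii) applies.
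\end{proof}

Now let $\mathcal H$ be a class of surrogates. Let $P\ge1$ bound the VC dimension of the family of sets $\{\ell_G>x\}$, $G\in\mathcal H$, $x>0$. We make the usual measurability assumption on this family. The uniform law of large numbers \cite{Tal} states that, with probability at least $1-\delta$, the empirical and true measures of all these sets differ by at most
\begin{equation}\label{eq:VC}
C\sqrt{(P+\log(1/\delta))/N}.
\end{equation}
For an RBNO, the loss at a fixed parameter is quadratic in the network output. With piecewise linear activations, $W$ weights and depth $L$, the counting argument of \cite{BHLM} gives $P=O(WL\log W)$.

\begin{corollary}[Training]\label{cor:train}
With probability at least $1-\delta$, the following holds for every $G\in\mathcal H$ and every $\e$ with $N^{-1}\sum_i\ell_G(y^{(i)})\le\e^2$.
\begin{itemize}
\item[(a)] If $N\ge C(P+\log(1/\delta))$, then the corrected surrogate has uniform error $O(\e^\theta)$.
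\item[(b)] In case \emph{(U)}, fix $0<\eta<1$. If $N\ge C\e^{-\eta}(P+\log(1/\delta))$, then a corrector from Theorem~\ref{thm:mean} has root mean square error at most $C\e^{1-\eta}$.
\end{itemize}
\end{corollary}

\begin{proof}
For any $\beta'\in(0,1)$, at most a fraction $\beta'/2$ of the samples have loss greater than $\e_1^2:=2\e^2/\beta'$. If \eqref{eq:VC} is at most $\beta'/2$, then $\mu(\cB_{\e_1})\le\beta'$. For (a), take $\beta'=\beta$ and apply Theorem~\ref{thm:uniform}(ii). For (b), take $\beta'=\e^{\eta/2}\le\e_1^{\eta/2}$ and apply Theorem~\ref{thm:mean} with $\eta/2$. The error is at most $C\e_1^{1-\eta/2}\le C\e^{1-\eta}$. In either part, if $\e_1>1/2$ the claim follows from \eqref{eq:cea}.
\end{proof}

No additive statistical error remains, and $G$ need not be a minimizer of the empirical loss. Part (b) replaces the sample size $P\e^{-4}$ required by \cite[Theorem 3]{QDC} with $P\e^{-\eta}$, at the price of a factor $\e^{-\eta}$ in the error.

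To interpret (a), consider case (U) with $\|\psi_j\|_{L_\infty}\lesssim j^{-1-a}$. Up to arbitrarily small losses, the standard best $n$-term polynomial rates are $a+1/2$ in root mean square and $a$ in the uniform norm \cite{CD}. Their ratio is $\theta_*$. So whenever the square root of the training loss decays at the first rate in $P$, correction delivers the second rate from $O(P)$ samples.

The authors of \cite{QDC} identify accurate parametric derivatives as an important further goal. These can be recovered even if $G$ is discontinuous.

\begin{corollary}[Derivatives]\label{cor:der}
Let $\mu(\cB_\e)\le\beta$, $0<\theta'<\theta$ and $k\in\N$. For all $y,y'\in Y$, the function $t\mapsto\partial_t^k\,s(y+t(y'-y))$ can be computed on $[0,1]$ with error at most $C\e^{\theta'}$ in $\HH$. The expected number of calls is $O(\log^2(1/\e))$.
\end{corollary}

\begin{proof}
The function $t\mapsto s(y+t(y'-y))$ is holomorphic and bounded by $M$ within distance $T$ of $[0,1]$. Its Chebyshev interpolant of some degree $m=O(\log(1/\e))$ therefore approximates its $k$th derivative within $\e$. Replace the nodal values by corrected values, each with error $O(\e^\theta)$. The Lebesgue constant is $O(m)$, so Markov's inequality for polynomials shows that the $k$th derivative changes by at most $Cm^{2k+1}\e^\theta\le C\e^{\theta'}$.
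\end{proof}

\section{Optimality}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are diffusion problems covered by Proposition~\ref{prop:model} with the following properties.
\begin{itemize}
\item[(a)] In both cases \emph{(U)} and \emph{(G)}, and for every $a>r$, there are a problem, a target $y^*\in Y$, numbers $\e_k\to0$ and surrogates $G_k$ such that $\int_Y(\|G_k-s\|_\HH^2+\ell_{G_k})\,d\mu\le\e_k^2$ and
\[
\dist\big(s(y^*),\operatorname{span}G_k(Y)\big)\ge c\,\e_k^{\theta_*}/\log(1/\e_k),
\]
with $c>0$ independent of $k$.
\item[(b)] In case \emph{(U)}, for every $\beta\in(0,1)$ there is a surrogate that is exact outside a set of measure $\beta$, and such that the span of any $K$ of its values has distance at least $(\beta/12)^K$ from $s(0)$.
\end{itemize}
\end{theorem}

By (a) and Markov's inequality, neither (i) nor (ii) of Theorem~\ref{thm:uniform} holds for $\theta>\theta_*$, however many calls are made. By (b), part (ii) requires a number of calls of order $\log(1/\e)$. Randomization is also necessary, because a surrogate can be set to zero at the finitely many points that a deterministic corrector visits for a given target.

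\begin{proof}
Let $\Omega=(0,1)^d$ and let the source vanish. Prescribe $u=0$ on $\{x_1=0\}$, unit flux on $\{x_1=1\}$ and zero flux elsewhere. If $p$ depends only on $x_1$, then so does $u$, and $\partial_1u=1/p$. The flux does not depend on $p$. The $\HH$-norm dominates $\|\partial_1u\|_{L_2}$, and the two norms are equivalent on differences of such solutions.

(a) Choose disjoint slabs $\Omega_k$, $k\ge0$, normal to the $x_1$-axis, with $|\Omega_k|=1/(4(k+1)^2)$. Their complement $\Omega_\infty$ has measure at least $1/2$. Let $p=\exp g$, with $\psi_0=0$ and
\[
\psi_j=-2^{-(a+1)k}\mathbf 1_{\Omega_k}\qquad(2^k\le j<2^{k+1}).
\]
The norm in \eqref{eq:weights} is at most $2^a$. We have $\partial_1u=1$ on $\Omega_\infty$, and
\[
\partial_1u=e^{Z_k(y)}\ \text{ on }\Omega_k,\qquad Z_k(y)=2^{-(a+1)k}\sum_{2^k\le j<2^{k+1}}y_j .
\]
Let $G_k(y)$ be the exact solution after the coordinates $2^k\le j<2^{k+1}$ of $y$ have been set to zero. The functions $Z_k$ are uniformly bounded on $Y$, so $\|G_k-s\|_\HH\le C|Z_k|$ there. By independence of the $y_j$, the mean square bound holds with $\e_k=C2^{-(a+1/2)k}$.

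For every element of $\operatorname{span}G_k(Y)$, the derivative $\partial_1u$ equals a single constant on $\Omega_k\cup\Omega_\infty$. At $y^*=(R_j)_j$ we have $Z_k\ge2^{-(a-r)k}$. The squared distance is therefore at least
\[
\min_{x\in\R}\Big(|\Omega_k|(e^{Z_k}-x)^2+|\Omega_\infty|(1-x)^2\Big)\ge\tfrac12|\Omega_k|\,2^{-2(a-r)k}.
\]
After discarding finitely many $k$, this is the claimed bound.

(b) Let $p=1+y_1x_1/2$. Put $G=s$ for $|y_1|\ge\beta$ and $G=0$ otherwise. At $y=0$ we have $\partial_1u=1$. For a linear combination of $m\le K$ nonzero values of $G$, the error in this derivative has the form
\[
1-\sum_{l=1}^m\frac{b_l}{1+z_lx_1/2}=\frac{\Pi(x_1)}{\prod_{l=1}^m(1+z_lx_1/2)},\qquad\beta\le|z_l|\le1 .
\]
Here $\Pi$ is a polynomial of degree $m$ with leading coefficient $\prod_l(z_l/2)$. The least $L_2(0,1)$-norm of a monic polynomial of degree $m$ is attained by the monic Legendre polynomial, and equals $\big(\binom{2m}m\sqrt{2m+1}\big)^{-1}\ge4^{-m}$. The denominator is at most $(3/2)^m$. The error is thus at least $(\beta/12)^m\ge(\beta/12)^K$.
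\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:end}

For holomorphic solution maps, a surrogate that is accurate on typical inputs contains enough information to approximate the solution at all inputs. Logarithmically many calls along a random curve extract this information, and a variationally correct loss makes the extraction insensitive to wrong answers. Finitely many residual evaluations can therefore certify an a priori bound over an infinite-dimensional parameter set.

The guarantees concern the corrected output, not the raw prediction. They count calls to the surrogate, and each call requires forming a new input field. The constants are independent of the accuracy and of the number of active parameters, but they can be large. In particular, our bound for $D$ grows at least exponentially in $J$, which makes $\beta$ small. We have not tested the method numerically and make no claim that it is faster than a PDE solve at moderate accuracy.

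Three questions remain open: the endpoint $\theta=\theta_*$, the best exponent in Theorem~\ref{thm:uniform}(iii) as a function of $\omega$, and the sharp mean square result for Gaussian parameters. Problems without holomorphic parameter dependence, such as those with moving discontinuities, would require a different mechanism.

\appendix

\section{Verification of the assumptions for the model problems}\label{app:model}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $\Lambda$ be the norm in \eqref{eq:weights}. For $y\in Y$ we have $|g(y)|\le\|\psi_0\|_{L_\infty}+R\Lambda$. Thus $p$ lies between two positive constants on $\Omega\times Y$. Under this condition, the FOSLS losses are equivalent to the squared $H(\mathrm{div})\times H^1$ error, with constants independent of $y$ \cite[Appendix B]{QDC}. This is Assumption~\ref{ass:vc}.

For each $z\in\cO$ there is $y\in Y$ with $|g(z)-g(y)|\le\varrho\Lambda$. If $\varrho$ is small, then $p(z)$ is bounded and $\re p(z)$ is bounded below by a positive constant, uniformly on $\cO$. Let $z(t)\in\cO$ have holomorphic components. For almost every $x$, the series for $g(z(t))(x)$ converges uniformly in $t$, with a bound independent of $x$. Cauchy's estimates then show that $t\mapsto p(z(t))$ is holomorphic with values in $L_\infty(\Omega)$.

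The second-order operator is linear in $p$, and the lifted right-hand side is affine in $p$. By the complex Lax--Milgram lemma and the Poincar\'e or Korn inequality, the operator has a uniformly bounded inverse. Hence the potential or displacement is holomorphic and bounded in $H^1$. By the constitutive law, the flux or stress is holomorphic and bounded in $L_2$. Its divergence and its normal trace on the Neumann boundary do not depend on $p$, so the same holds in $H(\mathrm{div})$. This proves Assumption~\ref{ass:hol}.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}(iii)}\label{app:fraction}

\begin{proof}
Let $\mathcal G=Y\setminus\cB_\e$. Use the curve of Proposition~\ref{prop:curve} with $\theta=\theta_*/2$. By \eqref{eq:chi}, for real $t$ the law $\nu'$ of $(\gamma_j(t))_{j>J}$ is within total variation distance $\big(\prod_{j>J}(1+\chi_j)-1\big)^{1/2}$ of the corresponding marginal of $\mu$. Choose $J$ so that this is at most $\omega/2$. Then $(\mu_0^{\otimes J}\otimes\nu')(\mathcal G)\ge\omega/2$.

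Let $\nu''$ be the uniform probability measure on the box $\prod_{j\le J}I_j$. On this box, $\mu_0^{\otimes J}\le C_J\nu''$ with $C_J=\prod_{j\le J}2R_j$. Hence $(\nu''\otimes\nu')(\mathcal G)\ge2\omega'$, where $\omega'=\omega/(4C_J)$. By \eqref{eq:head}, the law of $(\gamma_j(t))_{j\le J}$ is within total variation distance $Jm_\tau(t)$ of $\nu''$. Since $m_\tau(\pi)=0$, there is $\Delta\in(0,T/10]$, independent of $y$, $G$ and $\e$, such that
\[
\PR(\gamma(t)\in\mathcal G)\ge\omega'\qquad\text{for }t\in[\pi-\Delta,\pi+\Delta].
\]

Put $Q=e^{6/\omega'}$, $n=\lceil\log(1/\e)/\log(2Q)\rceil$ and $K=\lceil2n/\omega'\rceil$. Call $G$ at the points $\gamma(\pi-\Delta+2\Delta l/K)$, $l=1,\dots,K$, and let $V$ be the span of the answers. The expected fraction of these points that lie in $\mathcal G$ is at least $\omega'$. So with probability at least $\omega'/2$, at least $n$ of them lie in $\mathcal G$. Suppose this happens.

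Let $v$ be a unit vector orthogonal to $V$ and put $h(t)=\langle s(\gamma(t)),v\rangle$. Then $|h|\le M$ on the strip, and $|h|\le\e/c_0$ at $n$ nodes with mutual distances at least $2\Delta/K$. Interpolate $h$ at these nodes by an algebraic polynomial. On the complex disc $|t-\pi|\le\Delta$, the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{k=1}^n\frac{K^{n-1}}{(k-1)!\,(n-k)!}=\frac{(2K)^{n-1}}{(n-1)!}\le e^{2K}\le Q^n .
\]
Hermite's remainder formula on the circle $|t-\pi|=5\Delta$ bounds the interpolation error on this disc by $2M2^{-n}$. Therefore, on the disc,
\[
|h|\le Q^n\e/c_0+2M2^{-n}\le C\e^{\sigma},\qquad\sigma=\log2/\log(2Q).
\]
Let $\sigma'>0$ be the harmonic measure at $i\tau$ of the boundary of the disc, in the strip with the disc removed. The two-constants theorem gives $|h(i\tau)|\le C\e^{\sigma\sigma'}$. Taking the supremum over $v$, we obtain $\dist(s(y),V)\le C\e^{\sigma\sigma'}$.

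Using $\lceil2/\omega'\rceil$ independent curves raises the probability of success above $1/2$. By \eqref{eq:cea}, the claim follows with $\theta_\omega=\sigma\sigma'$.
\end{proof}

\end{document}
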